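# The connected-graph theorem of explicit model predictive control: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connected-graph algorithms for multi-parametric quadratic programming (mp-QP) depend on the fact that the optimal active sets are linked by elementary moves. The difficulty in proving this lies in degeneracy. This paper gives a short proof for problems with a positive definite Hessian and a convex parameter set, without any nondegeneracy assumption. The nodes of the graph are the linearly independent optimal active sets, including those with lower-dimensional critical regions. An edge adds a constraint, removes one, or performs a dual simplex step. The proof follows a generic line segment in the space of all right-hand sides, along which at most one constraint can enter and at most one can leave at a time.

*Keywords:* Explicit MPC; Multi-parametric programming; Degeneracy

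## 1. Introduction

In explicit model predictive control (MPC), the feedback law of a constrained linear system is computed in advance by solving a multi-parametric quadratic programming (mp-QP) problem (Bemporad, Morari, Dua, & Pistikopoulos, 2002). This amounts to finding the active sets that are optimal for some parameter. Geometrical methods find them by crossing the facets of critical regions (Tøndel, Johansen, & Bemporad, 2003), and combinatorial methods by enumeration and pruning (Gupta, Bhartiya, & Nataraj, 2011).

Oberdieck, Diangelakis, and Pistikopoulos (2017) combined the two strategies through their main theorem, which says that the optimal active sets form a connected graph. It is the quadratic counterpart of a theorem of Gal and Nedoma (1972) on linear programs. Arnström and Axehill (2024) later gave a combinatorial formulation that explicitly includes degenerate problems. Both treatments work in the parameter space, where many constraints may change status at once.

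This paper proves the theorem, in its original setting of a positive definite Hessian, by letting the whole right-hand side of the constraints vary. Every linearly independent active set then has a full-dimensional cone, however degenerate its critical region is. A generic segment through these cones gives the required path. The only optimization results used are the Karush–Kuhn–Tucker (KKT) conditions and Carathéodory's theorem. Lower-dimensional critical regions count as nodes, since the statement is false without them (Example 8).

### 1.1. Nomenclature

For a vector or matrix $A$, the symbol $A_i$ stands for its $i$th entry or row, and $A_k$ for the entries or rows indexed by a set $k$. The complement of $k\subseteq\{1,\dots,m\}$ is $\bar k$. The closed segment between $p_1$ and $p_2$ is $[p_1,p_2]$, and $\operatorname{int}(P)$ is the interior of $P$.

## 2. Theoretical background

### 2.1. The mp-QP problem

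The problem under study is

$$
\min_x\ (Qx+H\theta+c)^Tx\quad\text{s.t.}\quad Ax\le b+F\theta,\qquad \theta\in\Theta, \tag{1}
$$

where $Q\in\mathbb R^{n\times n}$ is symmetric positive definite, $A\in\mathbb R^{m\times n}$, and $\Theta\subseteq\mathbb R^q$ is convex. The usual substitution $u=x+\tfrac12Q^{-1}(H\theta+c)$ (Bemporad et al., 2002) preserves slacks and multipliers. It turns (1) into

$$
\min_u\ u^TQu\quad\text{s.t.}\quad Au\le d, \tag{2}
$$

with $d$ given by the affine function $d(\theta)=b+F\theta+\tfrac12AQ^{-1}(H\theta+c)$.

Whenever (2) is feasible, it has a unique minimizer, because its objective is coercive and strictly convex. Two textbook results are needed.

* **KKT conditions.** A point $u$ minimizes (2) if and only if there are $\lambda,s\in\mathbb R^m$ and $k\subseteq\{1,\dots,m\}$ with
$$
2Qu+A^T\lambda=0,\quad Au+s=d,\quad s_k=0,\quad \lambda_{\bar k}=0,\quad \lambda\ge0,\quad s\ge0. \tag{3}
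$$
No constraint qualification is required, as the constraints are linear.
* **Carathéodory's theorem.** A nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily.

### 2.2. The mp-QP graph

**Definition 1** (*Optimal active sets*)**.** For $k\subseteq\{1,\dots,m\}$, let $K_k$ be the set of all $d\in\mathbb R^m$ for which (3) is solvable. The critical region of $k$ is
$$CR_k=\{\theta\in\Theta : d(\theta)\in K_k\},$$
and $k$ is *optimal* at the points of $CR_k$. The set $k$ is *independent* if the rows of $A_k$ are linearly independent. The empty set is independent.

**Definition 2** (*mp-QP graph*)**.** The nodes of $G$ are the independent sets $k$ with $CR_k\neq\emptyset$. Two nodes $k,l$ are joined if $CR_k\cap CR_l\ne\emptyset$ and one of the following holds.

* *Addition or removal:* $l$ arises from $k$ by adding or removing one index.
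* *Dual simplex step:* $l=(k\cup\{i\})\setminus\{j\}$, where $i\notin k$, $j\in k$, and $A_i=\sum_{r\in k}\alpha_rA_r$ with $\alpha_j>0$.

Solving for $A_j$ shows that the second relation is symmetric. Remark 5 verifies that it obeys the usual ratio test. Additions and removals are the Type I and Type II moves of Tøndel et al. (2003), allowed here for regions of any dimension.[^1]

[^1]: Only the opening sections of Oberdieck et al. (2017) were available to me. The formulation of their graph and theorem rests on those sections, on the account in Arnström and Axehill (2024), and on my recollection of the remainder. Corollary 6 recovers the exact formulation of Arnström and Axehill.

### 2.3. The geometrical approach

The argument of Oberdieck et al. (2017) starts from the theorem of Tøndel et al. (2003) on adjacent regions. That theorem assumes linear independence on the common facet and excludes weakly active constraints, so the remaining cases need separate treatment. Arnström and Axehill (2024, Remark 4) report an observation of Ahmadi-Moshkenani that this treatment wrongly assumes that weakly active constraints cannot occur.

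### 2.4. The combinatorial approach

The shortest earlier argument known to me is that of Arnström and Axehill (2024). They quote the geometrical connectedness of the critical regions and then link intersecting regions by an exchange procedure supported by two lemmas. The second of these, Lemma 4 in the arXiv version, does not control the signs of the multipliers and fails as stated (Example 9). Their theorem is nevertheless true (Corollary 6).

### 2.5. The complementarity approach

The closest work in method is that of Columbano, Fukuda, and Jones (2008) on parametric linear complementarity problems with sufficient matrices. They work with complementary cones (see Murty, 1972), which are the sets $K_k$ in the present setting. They obtain a connected decomposition for parameter spaces in general position, transfer adjacency from regions to cones, and enforce general position by a lexicographic shift. The count of zero entries in Step 3 below is a version of their Lemma 3.8. It is also classical to perturb a right-hand side (Charnes, 1952) and to follow a QP solution along a segment (see e.g. Ferreau, Bock, & Diehl, 2008).

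The simplification here is to perturb only the two ends of one segment, each into a prescribed cone, and to return to the original problem by closedness. This requires no decomposition theorem, facet analysis, lexicographic order or pivoting rule. It also reaches every node, including those that a fixed shift would remove.

## 3. The connected-graph theorem

**Lemma 3** (*Cones of active sets*)**.**

(a) *For each independent $k$ there is an invertible $m\times m$ matrix $Y^k$ with $K_k=\{d: Y^kd\ge0\}$. For $d\in K_k$, the $i$th entry of $Y^kd$ is the multiplier $\lambda_i$ in (3) if $i\in k$, and the slack $s_i$ otherwise.*

(b) *The union of the cones $K_k$ over independent $k$ is the set of $d$ for which (2) is feasible. This set is convex.*

(c) *If $d\in K_k\cap K_l$, then the solutions of (3) for $k$ and for $l$ have the same $s$ and the same $A^T\lambda$. In particular $s_{k\cup l}=0$, and so $d\in K_{k\cup l}$.*

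**Proof.** (a) Eliminating $u$ from the equations in (3) leaves
$$
d_k=-\tfrac12A_kQ^{-1}A_k^T\lambda_k,\qquad d_{\bar k}=s_{\bar k}-\tfrac12A_{\bar k}Q^{-1}A_k^T\lambda_k .
$$
The matrix $A_kQ^{-1}A_k^T$ is positive definite, so the block triangular map $(\lambda_k,s_{\bar k})\mapsto d$ is invertible. Let $Y^k$ be its inverse.

(b) The feasible right-hand sides form the convex set $\{Au+s: u\in\mathbb R^n,\ s\ge0\}$, which contains every $K_k$. Conversely, let $u$ be the minimizer for a feasible $d$. By the KKT conditions, $-2Qu$ is a nonnegative combination of the vectors $A_i^T$ with $s_i=0$. By Carathéodory's theorem, an independent set $k$ of these suffices. Then $d\in K_k$.

(c) The minimizer $u$ is unique, and it determines $s=d-Au$ and $A^T\lambda=-2Qu$. ∎

**Theorem 4** (*Connected graph*)**.** *Let $Q$ be symmetric positive definite and $\Theta$ convex. Then every feasible parameter of (1) lies in the critical region of a node, and $G$ is connected. More precisely, let $k_1,k_2$ be nodes, $\theta_1\in CR_{k_1}$ and $\theta_2\in CR_{k_2}$. Then $G$ contains a path from $k_1$ to $k_2$ in which any two consecutive nodes are optimal at a common point of $[\theta_1,\theta_2]$.*

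**Proof.** The first claim follows from Lemma 3(b). In what follows, $k$ and $l$ denote independent sets.

*Step 1: A neighborhood of the segment.* Let $L=[d(\theta_1),d(\theta_2)]$ and $U=\{d:\operatorname{dist}(d,L)<\varepsilon\}$. The segment $L$ is compact, and the finitely many sets $K_k\cap K_l$ are closed. Hence, for small $\varepsilon>0$, each of them that misses $L$ also misses $U$. As $L$ is the image of $[\theta_1,\theta_2]\subseteq\Theta$, this means that
$$
K_k\cap K_l\cap U\ne\emptyset\quad\Longrightarrow\quad CR_k\cap CR_l\cap[\theta_1,\theta_2]\ne\emptyset. \tag{4}
$$

*Step 2: A generic segment.* By Lemma 3(a), each $K_k$ is the closure of its interior. The open sets $V_1=U\cap\operatorname{int}(K_{k_1})$ and $V_2=U\cap\operatorname{int}(K_{k_2})$ are therefore nonempty. For each $k$ and $i\neq j$, the determinant
$$
\det\begin{pmatrix}Y^k_ip_1&Y^k_ip_2\\ Y^k_jp_1&Y^k_jp_2\end{pmatrix}
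$$
is a nonzero polynomial in $(p_1,p_2)$, because $Y^k$ is invertible. Choose $(p_1,p_2)\in V_1\times V_2$ at which none of these finitely many polynomials vanishes. Then $(1-t,t)^T$ is never a null vector of one of these matrices, so
$$
Y^kd\ \text{ has at most one zero entry, for every } k \text{ and every } d\in[p_1,p_2]. \tag{5}
$$

*Step 3: The path.* The segment $[p_1,p_2]$ lies in the convex set $U$. By Lemma 3(b), it is covered by the finitely many closed intervals $K_k\cap[p_1,p_2]$. Since a segment is connected, there is a sequence of distinct independent sets from $k_1$ to $k_2$ whose consecutive intervals meet.

Let $k,l$ be consecutive, and let $d$ lie in both intervals. By (4), $k$ and $l$ are nodes that are optimal at a common $\theta^*\in[\theta_1,\theta_2]$. For each $i\in l\setminus k$, Lemma 3(a) and (c) give $Y^k_id=s_i=0$. By (5) and symmetry,
$$
|l\setminus k|\le1\quad\text{and}\quad|k\setminus l|\le1 .
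$$
So $k$ and $l$ are joined by an addition or removal, unless $l=(k\cup\{i\})\setminus\{j\}$ with $i\notin k$ and $j\in k$. In that case there are two possibilities.

If $k\cup l$ is independent, it is optimal at $\theta^*$ by Lemma 3(c). Then $k,\ k\cup l,\ l$ is a path in $G$.

Otherwise $A_i=\sum_{r\in k}\alpha_rA_r$ for some $\alpha$. Let $\lambda$ and $\mu$ be the multipliers of $k$ and $l$ at $d$. Comparing coefficients in $A^T\lambda=A^T\mu$ gives
$$
\lambda_r=\mu_r+\alpha_r\mu_i\quad(r\in k),\qquad\text{where }\mu_j=0. \tag{6}
$$
The only zero entry of $Y^kd$ is $s_i$, so $0<\lambda_j=\alpha_j\mu_i$. Thus $\alpha_j>0$, and $k,l$ are joined by a dual simplex step.

Concatenating these edges and deleting any cycles gives the path. ∎

**Remark 5.** Equation (6) holds at every point of $K_k\cap K_l$, including $d(\theta^*)$. It gives $\lambda_j/\alpha_j=\mu_i\le\lambda_r/\alpha_r$ whenever $\alpha_r>0$. The leaving index $j$ therefore attains the minimum in the dual simplex ratio test of the unperturbed problem.

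The first consequence is Theorem 1 of Arnström and Axehill (2024).

**Corollary 6** (*Combinatorial connectedness*)**.** *Under the assumptions of Theorem 4, any two nodes are linked by a sequence of active sets with nonempty critical regions, in which any two consecutive sets differ by adding or removing one index and at least one of the two is independent.*

**Proof.** Replace each dual simplex step $k,l$ by $k,\ k\cup l,\ l$. By Lemma 3(c), $CR_{k\cup l}\supseteq CR_k\cap CR_l\neq\emptyset$. ∎

The second consequence relates the theorem to the crossing of facets.

**Corollary 7** (*Dimension of the crossings*)**.** *Under the assumptions of Theorem 4, two nodes $k_1,k_2$ with full-dimensional critical regions are linked by a path in $G$ along which consecutive critical regions intersect in dimension at least $q-1$.*

**Proof.** Let $E$ range over the nonempty sets $CR_k\cap CR_l$ of dimension at most $q-2$. Choose $\theta_1\in CR_{k_1}$ outside all of them. Then choose $\theta_2\in CR_{k_2}$ outside the affine hulls of the sets $E\cup\{\theta_1\}$, each of which has dimension at most $q-1$. The segment $[\theta_1,\theta_2]$ misses every $E$, so the path of Theorem 4 has the stated property. ∎

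## 4. Examples

**Example 8** (*Lower-dimensional regions are needed*)**.** Minimize $x_1^2+x_2^2$ subject to $x_1\ge\theta$ and $x_2\ge\theta$, with $\theta\in[-1,1]$. Then
$$
CR_\emptyset=[-1,0],\qquad CR_{\{1\}}=CR_{\{2\}}=\{0\},\qquad CR_{\{1,2\}}=[0,1].
$$
Only $\emptyset$ and $\{1,2\}$ have full-dimensional regions, and no single addition, removal or exchange relates them. The graph therefore cannot be restricted to full-dimensional regions. This phenomenon is known; see Ahmadi-Moshkenani, Johansen, and Olaru (2018) and Arnström and Axehill (2024, Remark 5).

**Example 9** (*The entering index cannot be prescribed*)**.** Lemma 4 of Arnström and Axehill (2024) asserts the following for nodes $k,l$ with intersecting regions: if $i\in l$ and $k\cup\{i\}$ is dependent, then $(k\cup\{i\})\setminus\{j\}$ is a node for some $j\in k\setminus l$. To test this, minimize $x_1^2+x_2^2$ subject to
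$$
x_1\ge\theta,\qquad x_2\ge\theta,\qquad x_1\le\theta,\qquad 2x_1+x_2\ge3\theta,
$$
numbered in this order, with $\theta\in[1,2]$. The minimizer is $(\theta,\theta)$, all four constraints are active, and stationarity reads
$$
\lambda_1-\lambda_3+2\lambda_4=2\theta,\qquad\lambda_2+\lambda_4=2\theta .
$$
Both $k=\{1,2\}$ and $l=\{3,4\}$ are optimal for every $\theta$, and $k\cup\{3\}$ is dependent. However, $\{1,3\}$ is dependent, and $\{2,3\}$ forces $\lambda_3=-2\theta<0$. Neither is a node, so the assertion fails for $i=3$. A path as in Theorem 4 is $\{1,2\},\{2,4\},\{3,4\}$, which consists of two dual simplex steps.

## 5. Conclusion

For an mp-QP problem with a positive definite Hessian and a convex parameter set, the independent optimal active sets form a connected graph, provided that lower-dimensional critical regions are retained. One generic segment in the space of right-hand sides proves this for degenerate and nondegenerate problems alike. The perturbation is used only in the proof, and every node and edge of the resulting path belongs to the original problem.
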